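\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\atn}{\hat A}
\newcommand{\Red}{\operatorname{Red}}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\mathbf x}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\Z}{\mathbf Z}
\newcommand{\bS}{\mathbf S}
\newcommand{\T}{\mathbf T}
\newcommand{\bC}{\mathbf C}
\newcommand{\G}{\mathbf G}
\newcommand{\I}{\mathbf I}
\newcommand{\M}{\mathbf M}

\title{Universal compression of Gaussian sources with unknown memory}
\author{Claude}
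\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The attenuation of a class of densities is the smallest factor within which one density can match all of them at every point. Its logarithm is the worst case redundancy. For $n$ independent Gaussian samples with mean and variance in bounded ranges, it is known to grow by a factor $\sqrt n$ per parameter. We drop the independence. First we take all stationary Gaussian sources whose mean lies in a bounded interval, whose innovation variance lies in a compact subset of $(0,\infty)$, and whose past and future share at most $E$ nats of information. Nothing else is assumed about the spectrum. For fixed $E>0$, we show that the worst case redundancy is asymptotic to $\sqrt{En\ln n}$ and the average redundancy to $\sqrt{En}$. Next we take ARMA$(p,q)$ sources with zero mean and unit innovation variance, started from rest, with poles and zeros anywhere in the closed unit disc. We find their worst case redundancy to within $o(1)$ nats per parameter, uniformly over all orders $p+q=o(n)$. For autoregressions of even order $p\to\infty$ in this range it is $\frac p2\ln(\frac{en}p\ln\frac np)+o(p)$. The upper bounds come from one inequality, which charges an unknown coefficient of the log spectrum essentially as an unknown Gaussian mean.
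\end{abstract}

A source with a known law can be described at its entropy. If we know only that its density belongs to a class $\mathcal P$, a single density $Q$ has to serve the whole class, and there are two standard measures of the loss. In the worst case formulation of Shtarkov~\cite{sht} it is the \emph{attenuation}
\[
\atn(\mathcal P)=\inf_Q\sup_{P\in\mathcal P}\sup_\x\frac{P(\x)}{Q(\x)}=\int\sup_{P\in\mathcal P}P(\x)\,d\x,
\]
whose logarithm is the worst case redundancy. In the average case it is
\[
\Red(\mathcal P)=\inf_Q\sup_{P\in\mathcal P}D(P\|Q)\le\ln\atn(\mathcal P).
\]

Orlitsky and Santhanam~\cite{os} computed the attenuation of $n$ i.i.d.\ Gaussian samples with mean in $[-\alpha/2,\alpha/2]$ and variance in $[\sigma_m^2,\sigma_M^2]$. With unit variance, for instance, it is $1+\alpha\sqrt{n/2\pi}$. Their results make exact the formula of Rissanen~\cite{ris},
\begin{equation}\label{eq:ris}
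\ln\atn=\frac d2\ln\frac n{2\pi}+\ln\int\sqrt{\det J}+o(1),
\end{equation}
which holds for regular classes with a fixed number $d$ of parameters and Fisher information $J$.

Gaussian sources met in practice have memory, and an unknown spectrum has no fixed number of parameters. How much does it cost not to know the memory? Some restriction is needed, and we consider two.

The first bounds the memory itself. Let $\mathcal S_E^n$ consist of the laws of $n$ samples from stationary Gaussian sources with mean in $[-\alpha/2,\alpha/2]$, innovation variance in $[\sigma_m^2,\sigma_M^2]$, and
\[
I(\ldots,X_{-1},X_0\,;\,X_1,X_2,\ldots)\le E.
\]
Here $\alpha\ge0$ and $0<\sigma_m\le\sigma_M$ are fixed. The case $E=0$ is exactly the class of~\cite{os}. For each fixed $E>0$, Theorems~\ref{thm:worst} and~\ref{thm:avg} give
\[
\ln\atn(\mathcal S_E^n)\sim\sqrt{En\ln n},\qquad \Red(\mathcal S_E^n)\sim\sqrt{En}.
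\]
So a bound on one mutual information suffices for universal compression of every individual sequence. The two redundancies, which differ by a constant in regular parametric classes, here have different orders.

The second restriction bounds the order of the filter, but lets it grow. Let $\mathcal A_{p,q}^n$ be the ARMA$(p,q)$ sources with zero mean and unit innovation variance, started from rest, with poles and zeros in the closed unit disc. Put $d=p+q\ge1$, $m=\lfloor p/2\rfloor$, $l=\lfloor q/2\rfloor$ and $r=d-2m-2l$. Theorem~\ref{thm:arma} shows that $\ln\atn(\mathcal A^n_{p,q})=\Phi+o(d)$ whenever $n/d\to\infty$, where
\begin{equation}\label{eq:phi}
\Phi=(m+l)\ln\Big(\frac n2\ln\frac nd\Big)-\ln(m!\,l!)+\frac r2\ln\frac n{2\pi}+\ln\kappa_r.
\end{equation}
The constants are $\kappa_0=1$, $\kappa_1=\pi$ and $\kappa_2=8G$, with $G$ Catalan's constant.

The closest earlier work on large Gaussian classes is that of Mourtada~\cite{mou}. He determines both redundancies up to constant factors for every set of mean vectors, including ellipsoids, when the covariance is known. Golubev, Nussbaum and Zhou~\cite{gnz} show that an unknown spectrum is statistically equivalent to an unknown mean, for spectra bounded away from zero with smoothness above $1/2$. Our class lies at smoothness exactly $1/2$ and contains unbounded spectra. Statistical equivalence also does not control individual sequences. A discrete analog of our first result is the $\sqrt n$ redundancy of renewal processes~\cite{cs,fs}.

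For ARMA sources started from rest, Giurc\u aneanu and Rissanen~\cite{gr} evaluate the integral in~\eqref{eq:ris} by simulation. That integral is infinite once $\max(p,q)\ge2$. Schmidt and Makalic~\cite{sm} noticed the divergence for autoregressions and restricted the parameters. Letting the order grow corresponds to the large alphabet regime for memoryless sources~\cite{os2,sw}.

Our upper bounds perturb the parameter by Gaussian noise and apply Jensen's inequality, as Kakade and Ng~\cite{kn} do for losses of bounded curvature. Here the curvature is unbounded. The new point is that a fixed correction of the filter removes its effect at every frequency, and hence for every sequence. We also borrow water-filling weights as in~\cite{pin}, matching pursuit~\cite{mz}, and the use of the Bhattacharyya distance in~\cite{ho,zha}.

\begin{remark}
For stationary laws we keep $E$ fixed. Growing memory is treated only for sources started from rest, and only in the worst case (Theorems~\ref{thm:rest} and~\ref{thm:arma}).
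\end{remark}

We use the following notation. The vector $\Z$ is standard Gaussian in $\mathbb R^n$, with density $\phi$, and $\bS$ is the $n\times n$ matrix with ones just below the diagonal. Integrals of functions on the unit circle are averages, and $\hat\x(z)=\sum_{t=1}^nx_tz^t$. The matrix $\T(f)$ is the $n\times n$ Toeplitz matrix of $f$, and $F_n$ is the Fej\'er kernel, with coefficients $(1-|k|/n)_+$. Absolute constants are written $C_0$. For symmetric $\M$ we use the standard bound
\begin{equation}\label{eq:quad}
\EE\exp\big(s(\Z^T\M\Z-\tr\M)\big)\le\exp(2s^2\|\M\|_F^2),\qquad |s|\,\|\M\|_\op\le\tfrac14 .
\end{equation}
In particular, the moments of a centered quadratic form are controlled by its variance, and so are its exponential moments when the variance is small.

\section{Gaussians with an unknown filter}

For a real power series $c(z)=\sum_{k\ge0}c_kz^k$, let
\[
P_c(\x)=e^{nc_0}\phi\big(e^{c(\bS)}\x\big).
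\]
This is the density of the source that starts from rest and is whitened by the filter $e^{c(z)}$. We call $c$ its cepstrum. The density depends only on $c$ modulo $z^n$. Filters commute, and $g(\bS)\x$ lists the first $n$ coefficients of $g\hat\x$. Hence
\begin{equation}\label{eq:basic}
P_{a+c}(\x)=e^{na_0}P_c\big(e^{a(\bS)}\x\big),\qquad |g(\bS)\x|^2\le\int|g|^2|\hat\x|^2 .
\end{equation}

The stationary source with the same filter has spectral density $f_c=e^{-2\re c}$, covariance $\T(f_c)$ and innovation variance $e^{-2c_0}$. Write $\bar P_c$ for its density, and put $\cE(c)=\frac12\sum_kkc_k^2$. The strong Szeg\H o theorem~\cite[Ch.~6]{sim} states that
\begin{equation}\label{eq:szego}
0\le\tfrac12\ln\det\T(f_c)+nc_0\le\cE(c),
\end{equation}
and that the middle term increases to $\cE(c)$ with $n$. A stationary Gaussian source with positive innovation variance has finite information between past and future if and only if it has a spectral density $f_c$ with $\cE(c)<\infty$. The information then equals $\cE(c)$~\cite[Ch.~IV]{ir}. The covariance of $P_c$ is at most that of $\bar P_c$, so~\eqref{eq:szego} gives
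\begin{equation}\label{eq:dom}
P_c\le e^{\cE(c)}\bar P_c .
\end{equation}

\begin{lemma}\label{lm:key}
Let $g_1,\ldots,g_K$ be real polynomials vanishing at $0$, and let $\xi=\sum_js_jN_jg_j$ with independent standard Gaussians $N_j$. Let $v$ be the real polynomial with $\re v=\sum_js_j^2(\re g_j)^2$ on the circle, so that $v_0=\frac12\sum_js_j^2\|g_j\|_2^2$. Then for all $c$ and $\x$,
\[
\EE\ln P_{c+\xi-v}(\x)\ge\ln P_c(\x)-nv_0 .
\]
If $\cE(c)<\infty$, then also $\EE\,\T(f_{c+\xi-v})^{-1}\preceq\T(f_c)^{-1}$.
\end{lemma}

\begin{proof}
By the choice of $v$, we have $\EE|e^{\xi-v}|^2=1$ at every point of the circle. With $\mathbf e=e^{c(\bS)}\x$, \eqref{eq:basic} gives $\EE|e^{(\xi-v)(\bS)}\mathbf e|^2\le|\mathbf e|^2$. This is the first claim.

For the second, let $f=f_c$, $f'=f_{c+\xi-v}$ and $\mathbf a=\T(f)^{-1}\x$. Then
\[
\x^T\T(f')^{-1}\x=\sup_{\mathbf b}\int\big(2f\re(\hat{\mathbf a}\,\overline{\hat{\mathbf b}})-f'|\hat{\mathbf b}|^2\big)\le\int\frac{f^2|\hat{\mathbf a}|^2}{f'} .
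\]
Since $\EE(1/f')=1/f$, the right side has mean $\x^T\T(f)^{-1}\x$.
\end{proof}

The correction $v$ depends on neither $c$ nor $\x$, so it can be built into a code. We combine the lemma with the inequality
\begin{equation}\label{eq:gibbs}
\ln\int F\,d\pi\ge\int\ln F\,d\rho-D(\rho\|\pi),
\end{equation}
valid for positive $F$ and probability measures $\pi,\rho$.

\begin{example}\label{eg:ridge}
(Unknown coefficients) Fix $\bar c$ and $\tau_1,\ldots,\tau_K>0$. Take $g_k=z^k$ and $s_k^2=\tau_k^2/(1+n\tau_k^2)$. Let $Q$ be the average of $P_{\bar c+\sum y_kz^k-v}$ over independent $y_k\sim N(0,\tau_k^2)$. We have
\begin{equation}\label{eq:cost}
D\big(N(b_k,s_k^2)\,\|\,N(0,\tau_k^2)\big)+\frac n2s_k^2=\frac{b_k^2}{2\tau_k^2}+\frac12\ln(1+n\tau_k^2).
\end{equation}
So for every $b=\sum_{k=1}^Kb_kz^k$ and every $\x$,
\[
\ln\frac{P_{\bar c+b}(\x)}{Q(\x)}\le\frac12\sum_{k=1}^K\Big(\frac{b_k^2}{\tau_k^2}+\ln(1+n\tau_k^2)\Big).
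\]
\end{example}

Define the \emph{weight} $W(\cT)$ of a set of cepstra as the infimum of the masses of measures $\beta$ such that $P_c\le\int P_b\,d\beta(b)$ for all $c\in\cT$. It bounds the attenuation, and it is subadditive under unions. By~\eqref{eq:basic} it is translation invariant, and
\[
W(\cT+\cT')\le W(\cT)W(\cT').
\]

\begin{example}\label{eg:seg}
(A segment) Let $g(0)=0$, with $g$ reduced modulo $z^n$. Say that the segment $\{c+tg:0\le t\le1\}$ has \emph{length} $a=\sqrt n\|g\|_2$. Its weight satisfies
\begin{equation}\label{eq:seg}
W\le e^a\qquad\text{and}\qquad W\le\frac a{\sqrt{2\pi}}+C_0(1+\sqrt a).
\end{equation}
For the first bound, take $s^2=1/a$, $\rho=N(t,s^2)$ and $\pi=N(0,s^2)$. For the second, use the generator $g/a$, so that $t\in[0,a]$. Take $s=1$, $\rho=N(t,1)$ and $\pi(y)\propto\exp(-\operatorname{dist}(y,[0,a])/\sqrt a)$. This gives $W\le(a+2\sqrt a)e^{1/\sqrt a}/\sqrt{2\pi}$, which suffices for $a\ge1$. The leading term in~\eqref{eq:seg} is the one found in~\cite{os} for an unknown mean.
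\end{example}

\section{Gaussians with bounded memory}

We begin with the sources started from rest, $\mathcal R_E^n=\{P_c:c_0=0,\ \cE(c)\le E\}$. Throughout this section
\[
R_k=\Z^T\bS^k\Z=\int\re(z^k)\,|\hat\Z|^2,\qquad 1\le k<n .
\]
These variables are centered and uncorrelated, with variances $n-k$.

\begin{theorem}\label{thm:rest}
If $n/E\to\infty$ and $E$ is bounded away from zero, then $\ln\atn(\mathcal R_E^n)\sim\sqrt{En\ln(n/E)}$.
\end{theorem}

\begin{proof}
Let $\lambda^2=n\ln(n/E)/(4E)$, so that the claimed value is $2\lambda E$. Example~\ref{eg:ridge} with $\tau_k^2=1/(\lambda k)$ bounds $\ln\atn$ by
\begin{equation}\label{eq:lam}
\lambda E+\frac12\sum_{k<n}\ln\Big(1+\frac n{\lambda k}\Big)\le\lambda E+\frac n{2\lambda}\big(1+\ln(1+\lambda)\big)\sim2\lambda E .
\end{equation}

For the converse, Jensen's inequality gives $\ln\atn\ge\EE\sup_c\ln(P_c(\Z)/\phi(\Z))$. Let $K=\lceil\sqrt{En}\rceil$ and $Y=\sum_{K\le k<n}R_k^2/k$. Then $\EE Y\sim n\ln(n/K)\sim2\lambda^2E$. The joint fourth cumulants of the $R_k$ are bounded sums of traces of matrices of norm at most one, so they are $O(n)$. Hence
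\[
\operatorname{Var}Y=O\big(n^2/K+n\ln^2(n/K)\big)=o\big((\EE Y)^2\big).
\]
Fix $\eps>0$, and choose $c_k=-R_k/((1+\eps)\lambda k)$ for $K\le k<n$, with all other coefficients zero. Then $\cE(c)=Y/(2(1+\eps)^2\lambda^2)$, which is at most $E$ with probability tending to one. When it is not, we use the cepstrum $0$ instead. With $u=2\re c$, \eqref{eq:basic} gives
\[
\ln\frac{P_c(\Z)}{\phi(\Z)}\ge\frac12\int(1-e^u)|\hat\Z|^2\ge\frac Y{(1+\eps)\lambda}-\int u^2e^{|u|}|\hat\Z|^2 .
\]
At each point of the circle, $u$ is a centered quadratic form with variance $O(n/(\lambda^2K))=o(\sqrt{E/n})$. By~\eqref{eq:quad} and H\"older's inequality, the last integral has mean $o(\sqrt{En})$. Thus $\ln\atn\ge(1-o(1))\,2\lambda E/(1+\eps)$.
\end{proof}

From now on $E$ is fixed. Call a family of functions on the circle \emph{tame} if it is bounded in $L^s$ for every finite $s$. For $c_0=0$ and $\cE(c)\le E$, the functions $c$ are tame by the Hausdorff--Young inequality. So are the functions $e^{|\re c|}$, by~\eqref{eq:szego} with $n=1$ applied to multiples of $c$. Sums and products of tame families are tame. For tame $g$ and $h$ and any $0<\gamma<1$, H\"older's inequality gives
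\begin{equation}\label{eq:tame}
\int|g|^2|h|\le C_\gamma\|g\|_2^{2-\gamma}.
\end{equation}

\begin{theorem}\label{thm:worst}
For fixed $E>0$, $\ \ln\atn(\mathcal S_E^n)\sim\sqrt{En\ln n}$.
\end{theorem}

\begin{proof}
After rescaling, the lower bound follows from Theorem~\ref{thm:rest} and~\eqref{eq:dom}. The upper bound needs more, because $\bar P_c$ depends on all the coefficients of $c$.

\paragraph{Mean and variance}
Rounding the scale up to a power of $e^{1/n}$ lowers a density by a factor of at most $e$. Also $\mathbf 1^T\T(f)^{-1}\mathbf 1\le\int|\hat{\mathbf 1}|^2/f=O(n^2)$. By Jensen's inequality, a density with mean $\mu$ is therefore at most a constant times its average over the means within $1/n$ of $\mu$. So the mean and variance cost a factor $O(n^2)$, and we may assume $\mu=c_0=0$.

\paragraph{Removing the tail}
Fix $\eps>0$ and $N=\lceil n^{1+\eps}\rceil$. Write $c=c'+c''$, where $c'$ has the terms of degree below $N$. Then $\|c'\|_\infty=O(\sqrt{\ln n})$, so $\Lambda=\max f_{c'}/\min f_{c'}=n^{o(1)}$. Since $\|c''\|_2^2\le2E/N$, \eqref{eq:tame} shows that $w=|f_{c''}-1|$ has $\|w\|_2\le N^{-1/2+o(1)}$. Comparing coefficients,
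\[
2\T(w*F_{2n})=\T(w)+\T(w*F_n)\succeq\T(w).
\]
With $y=2\Lambda\,w*F_{2n}\ge0$, it follows that
\[
\T(f_c)\preceq\T(f_{c'})+(\max f_{c'})\T(w)\preceq\T\big(f_{c'}(1+y)\big)\preceq\T(f_{c'}e^y).
\]
Now $y=2\re a$ for a real polynomial $a$ of degree below $2n$ with $\|a\|_2=o(n^{-1/2})$. Hence $\cE(a)=o(1)$. Raise $a_0$ to $n^{-1/2}$ and put $b=c'-a$. Then, uniformly in $c$,
\[
\deg b<N,\qquad b_0=-n^{-1/2},\qquad \cE(b)\le E+o(1),\qquad \T(f_c)\preceq\T(f_b).
\]

\paragraph{The code}
Take $\lambda$ as in Theorem~\ref{thm:rest}. Take $\xi$ and $v$ as in Example~\ref{eg:ridge}, with $\tau_k^2=1/(\lambda k)$ for $k<N$. Since $\det\T(f_c)\ge1$, Lemma~\ref{lm:key} gives
\[
\ln\bar P_c(\x)\le\EE\ln\bar P_{b+\xi-v}(\x)+\tfrac12\EE\ln\det\T(f_{b+\xi-v}).
\]
Split $\xi=\xi'+\xi''$ and $v=v'+v''$ according to whether the generator $z^k$ has $k<n$ or $k\ge n$. Averaging $f_{b+\xi-v}$ over $\xi''$ gives $f_{b+\xi'-v-v''}$. By concavity of $\ln\det$ and~\eqref{eq:szego}, the last term above is at most
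\[
\sqrt n+nv_0+nv_0''+\cE(b-v-v'')+\frac12\sum_{k<n}ks_k^2\le nv_0+\frac{\eps n\ln n}{2\lambda}+O(\sqrt n).
\]
Here we used $s_k^2\le1/(\lambda k)$ and $v=\frac12\sum_ks_k^2(1+z^{2k})$.

Let $Q$ be the average of $\bar P_{b_0+\sum y_kz^k-v}$ over independent $y_k\sim N(0,\tau_k^2)$. It does not depend on $c$. By~\eqref{eq:gibbs} and~\eqref{eq:cost},
\[
\ln\frac{\bar P_c(\x)}{Q(\x)}\le\lambda\cE(b)+\frac12\sum_{k<N}\ln\Big(1+\frac n{\lambda k}\Big)+\frac{\eps n\ln n}{2\lambda}+O(\sqrt n).
\]
By~\eqref{eq:lam}, this is at most $(1+2\eps+o(1))\sqrt{En\ln n}$.
\end{proof}

\begin{theorem}\label{thm:avg}
For fixed $E>0$, $\ \Red(\mathcal S_E^n)\sim\sqrt{En}$.
\end{theorem}

\begin{proof}
For an integer $K$ of order $\sqrt n$, put $w_k=(1-k/K)_+$. For $1\le k<K$, put $n\tau_k^2=w_k/(1-w_k)$. Then $1+n\tau_k^2=K/k$, while $\sum_{k<K}\ln(K/k)\sim K$ and $\sum_kw_k\sim K/2$.

\paragraph{Lower bound}
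Let $E'<E$ and $K=\lfloor2\sqrt{E'n}\rfloor$. Draw independent $c_k\sim N(0,\tau_k^2)$ for $1\le k<K$, set the other coefficients to zero, and let $\X\sim\bar P_c$. The trigonometric polynomial $u=2\re c$ has degree below $K$ and pointwise variance $O(n^{-1/2}\ln n)$. Therefore
\[
\EE\|f_c\|_\infty^2\to1,\qquad \EE\int(f_c-1+u)^2=O(n^{-1}\ln^2n).
\]
Let $Y_k=-\X^T\bS^k\X/n$. Given $c$, its variance is at most $\|f_c\|_\infty^2/n$. Its conditional mean is $-(1-k/n)$ times the $k$th Fourier coefficient of $f_c$. Writing this mean as $c_k+\beta_k$, Bessel's inequality gives $n\sum_{k<K}\EE\beta_k^2=O(\ln^2n)$. Since $(1-w_k)^2\tau_k^2+w_k^2/n=w_k/n$,
\[
\big(\EE(c_k-w_kY_k)^2\big)^{1/2}\le\sqrt{w_k/n}\,\Big(1+o(1)+(n\EE\beta_k^2)^{1/2}\Big).
\]
Gaussians maximize entropy for a given second moment, so
\[
I(c;\X)\ge\sum_{k<K}\frac12\ln\frac{\tau_k^2}{\EE(c_k-w_kY_k)^2}\ge\frac12\sum_{k<K}\ln\frac Kk-o(K)\sim\sqrt{E'n}.
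\]
The variable $\cE(c)$ has mean at most $E'$, and by~\eqref{eq:quad} it exceeds $E$ with probability $e^{-\Omega(\sqrt n)}$. Condition on whether it does, and use $D(\bar P_c\|\phi)\le\frac n2\int f_c$ when it does. This gives $I(c;\X)\le\ln2+\Red(\mathcal S_E^n)+o(1)$. Now let $E'\uparrow E$.

\paragraph{Removing peaks}
For the upper bound let $K=\lceil2\sqrt{En}\rceil$, and assume for now that $\mu=c_0=0$. Narrow peaks of the spectrum would spoil a quadratic expansion, so we describe them first. In the Hilbert space with squared norm $2\cE$, consider the functionals
\[
a\mapsto\sum_{k<n}(1-w_k)a_k\cos k\omega
\]
at $n^2$ equally spaced $\omega$. Their norms are $O(\sqrt{\ln n})$. Let $\psi_i$ be the unit vectors in their directions, and let $\eta=n^{-1/8}$.

Start with $a=c$. While some $|\langle a,\psi_i\rangle|>\eta$, subtract $\pm\eta\psi_i$ from $a$, with the sign of the inner product. Each step lowers $2\cE(a)$ by at least $\eta^2$. We end with $c=\bar c+a$ and $\cE(a)\le E$, where $\bar c$ takes $O(n^{1/4}\ln n)$ nats to describe. Put
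\[
y_0=-2\sum_{k\ge1}(1-w_k)a_k\cos k\omega .
\]
Then $\|y_0\|_2^2\le4E/K$. By Bernstein's inequality, the part of $y_0$ with $k<n$ is uniformly $O(n^{-1/8}\sqrt{\ln n})$. The rest has squared norm $O(1/n)$. Applying~\eqref{eq:tame} to the two parts,
\begin{equation}\label{eq:cubic}
\int|y_0|^3e^{|y_0|}=o(n^{-1/2}).
\end{equation}

\paragraph{The code}
Let $Q$ be the density of Example~\ref{eg:ridge} for $\bar c$ and these $\tau_k$. Let $\X\sim\bar P_c$, and let $\Z$ be its innovations at times $1,\ldots,n$. The bound of Example~\ref{eg:ridge} holds for all cepstra at once, so we may apply it to the random cepstrum
\[
b=\bar c+\sum_{k<K}w_k(a_k-R_k/n)z^k .
\]
The entropy of $\X$ is at least $\frac n2\ln2\pi e$, so~\eqref{eq:basic} gives
\begin{equation}\label{eq:kl}
D(\bar P_c\|Q)\le\frac12\EE\int|e^b\hat\X|^2-\frac n2+\frac12\sum_{k<K}\Big(w_k(1-w_k)(na_k^2+1)+\ln\frac Kk\Big).
\end{equation}
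Put $y=2\re(b-c)=y_0+y_1$. At each point, $y_1$ is a centered quadratic form in $\Z$. Its variance is at most $4K/n$, and its matrix $\M$ has $\|\M\|_\op\le2K/n$. With $V=e^c\hat\X-\hat\Z$,
\begin{equation}\label{eq:three}
\int|e^b\hat\X|^2=\int|e^c\hat\X|^2+\int(e^y-1)\big(2\re(\bar V\hat\Z)+|V|^2\big)+\int(e^y-1)|\hat\Z|^2 .
\end{equation}

Let $d_t(z)=c(z)-c(e^{it}z)$ for $|t|\le\pi$. It has mean zero, and $\|d_t\|_2^2\le4E|t|$. The spectral representation of $\X$ gives
\[
\EE|e^c\hat\X|^2=n\int F_n(t)\,e^{2\re d_t}\frac{dt}{2\pi},\qquad \EE|V|^2=n\int F_n(t)\,|e^{d_t}-1|^2\frac{dt}{2\pi}.
\]
We have $n\int F_n(t)|t|^{1-\gamma}dt=O(n^\gamma)$. So by~\eqref{eq:tame}, the first term of~\eqref{eq:three} has mean at most $n+n^{o(1)}$, and $\int|h|\,\EE|V|^2\le n^{o(1)}$ for tame $h$. By~\eqref{eq:quad} and~\eqref{eq:tame}, $\EE\int(e^y-1)^2|\hat\Z|^2\le n^{1/2+o(1)}$. Since $V$ is Gaussian, the Cauchy--Schwarz inequality now bounds the mean of the second term by $n^{1/4+o(1)}$.

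In the third term use $e^y-1\le y+y^2/2+|y|^3e^{|y|}$. The cubic part contributes $o(\sqrt n)$, by~\eqref{eq:quad} and~\eqref{eq:cubic}. The linear part has mean $-2\sum_kw_k+O(1)$. For the quadratic part, write $|\hat\Z|^2=\Z^T\mathbf N\Z$ with $\mathbf N\succeq0$ and $\tr\mathbf N=n$. Its covariances with $y_1$ and $y_1^2$ are $2\tr\M\mathbf N=O(K)$ and $8\tr\M^2\mathbf N=O(1)$. As $\int|y_0|\to0$,
\[
\frac12\EE\int y^2|\hat\Z|^2=\frac n2\,\EE\int y^2+o(\sqrt n)\le\sum_k\big(n(1-w_k)^2a_k^2+w_k^2\big)+o(\sqrt n).
\]
Substituting in~\eqref{eq:kl} and using $1-w_k\le k/K$,
\[
D(\bar P_c\|Q)\le\frac12\sum_{k<K}\Big(\ln\frac Kk-w_k\Big)+\frac n2\sum_k(1-w_k)a_k^2+o(\sqrt n)\le\frac K4+\frac{nE}K+o(\sqrt n).
\]
This is $\sqrt{En}+o(\sqrt n)$, and mixing over $\bar c$ adds $o(\sqrt n)$.

\paragraph{Mean and variance}
Describe these to within $n^{-2}$, using $O(\ln n)$ nats, and standardize. This replaces $\X$ by $(1+O(n^{-2}))\X+O(n^{-2})\mathbf 1$. We have $\EE\int|e^b\hat\X|^2=O(n)$ and $\EE\int|e^b\hat{\mathbf 1}|^2=O(n^2)$. So the right side of~\eqref{eq:kl}, with the same $b$, changes by $o(1)$.
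\end{proof}

\section{Gaussians with unknown poles and zeros}

The class $\mathcal A^n_{p,q}$ consists of the densities $P_c$ with real cepstrum
\[
c=\sum_{i=1}^p\ln(1-\lambda_iz)-\sum_{j=1}^q\ln(1-\nu_jz),\qquad|\lambda_i|,|\nu_j|\le1 .
\]
We call the poles $\lambda_i$ and the zeros $\nu_j$ \emph{roots} of two kinds. They can be grouped into $m$ pairs of poles and $l$ pairs of zeros, each pair conjugate or real, and $r$ unpaired real roots. Put $L=n/d$. In this section, limits are taken as $L\to\infty$, uniformly in $p$ and $q$.

Let $k_\lambda=z/(1-\lambda z)$ and $\delta=1-|\lambda|+1/n$. Modulo $z^n$ we have the finite expansion
\begin{equation}\label{eq:taylor}
\ln(1-(\lambda+\eta)z)=\ln(1-\lambda z)-\sum_{i\ge1}\eta^ik_\lambda^i/i .
\end{equation}
The truncated coefficients of $k_\lambda$ have $\ell_1$ norm and squared $\ell_2$ norm at most $2/\delta$. So those of $k_\lambda^i$ have $\ell_2$ norm at most $(2/\delta)^{i-1/2}$. For $|\eta|\le\rho\le\delta/4$, the $i$th term together with its conjugate therefore lies in a sum of two segments, each of length at most
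\begin{equation}\label{eq:len}
6\rho\sqrt{n/\delta}\,(2\rho/\delta)^{i-1}.
\end{equation}
For a real root one segment suffices. A disc or interval of radius $\frac14\sqrt{\delta/n}$ is called a \emph{small cell}. By~\eqref{eq:seg}, its cepstra have weight at most $C_0$.

\begin{example}\label{eg:real}
(Unpaired roots) Let $J$ be the Gram matrix of the derivatives of the untruncated cepstrum in the $r$ unpaired roots, and let $\kappa_r=\int_{(-1,1)^r}\sqrt{\det J}$. For $r=1$ we have $J=1/(1-\lambda^2)$, so $\kappa_1=\pi$. For $r=2$, substitute $\lambda=\tanh s$ and $\nu=\tanh(s-w)$ to get
\[
\kappa_2=\iint\frac{|\lambda-\nu|\,d\lambda\,d\nu}{(1-\lambda\nu)\sqrt{(1-\lambda^2)(1-\nu^2)}}=\int_{-\infty}^\infty|\tanh w|\frac{2w}{\sinh w}\,dw=8G.
\]
The cepstra of the unpaired roots have weight at most $(1+o(1))\kappa_r(n/2\pi)^{r/2}$. Indeed, $\delta^{-1/2}$ is integrable. So a thin neighborhood of the boundary, and of the diagonal $\lambda=\nu$, is covered by an arbitrarily small multiple of $n^{r/2}$ products of small cells. Cut the remainder into finitely many pieces on which $J$ is nearly constant, and tile each by cubes of side $n^{1/8}$ in the metric $nJ$. On a cube, the linear terms of~\eqref{eq:taylor} lie in a sum of $r$ segments of length close to $n^{1/8}$. The other terms have total length $O(n^{-1/4})$. Now apply~\eqref{eq:seg}.
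\end{example}

\begin{lemma}\label{lm:upper}
$\ln\atn(\mathcal A^n_{p,q})\le\Phi+o(d)$.
\end{lemma}

\begin{proof}
Represent a conjugate pair by its root in the upper half disc. Call it inner if $\delta\ge\delta_0=(\ln L)^3/d$.

Cover the inner region, which may be empty, by $N_0=O(1/\delta_0)=o(d)$ discs of radius $\delta/4$. Of these, $O(2^{-i}/\delta_0)$ have $\delta$ of order $2^i\delta_0$. If $j$ pairs lie in one disc, their sum lies in a translate of the segments~\eqref{eq:len}, lengthened $j$ times. By~\eqref{eq:seg}, its log weight is
\[
O\big(\ln^2(2+j\sqrt{n\delta})\big)=O\big(\sqrt j+\ln^2(n\delta)\big).
\]
Summing over the discs gives $O(\sqrt{N_0d}+\delta_0^{-1}\ln^2L)=o(d)$. There are at most $\binom{N_0+d}{N_0}^2=e^{o(d)}$ choices of occupation numbers. So all inner pairs together have weight $e^{o(d)}$.

We cover the remaining pairs by cells. Real pairs need $O(n)$ products of small cells. The region $n\delta\le\ln L$ needs $O(n\ln\ln L)$ small cells. Cover the region $(\ln L)/n\le\delta\le\delta_0$ by nonoverlapping dyadic squares, with side $s$ of order $(\ln L)^{1/8}\sqrt{\delta/n}$. On such a square, the terms $i\ge2$ have total length $o(1)$. The two linear segments have lengths $O((\ln L)^{1/8})$, with product at most $2ns^2/(1-|\lambda|^2)$. So the square has weight at most $(1+o(1))ns^2/(\pi(1-|\lambda|^2))$. Add the cell $\{0\}$, to stand in for each inner pair. Integrating over the half annulus, the weights of all the cells sum to
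\[
\Lambda\le(1+o(1))\frac n2\ln L,
\]
and the largest weight is $w_*=O((\ln L)^{1/4})$.

The $m$ pairs of poles select a multiset of cells. The products of the weights, summed over multisets, total at most $(\Lambda+mw_*)^m/m!$. To see this, multiply by $m!$ and sum over sequences of cells, where a cell already used $j$ times carries an extra factor $j+1$. The same holds for the zeros. Since $dw_*=o(n)$, multiplying these bounds with that of Example~\ref{eg:real} proves the lemma.
\end{proof}

For the converse, fix a small $\eps>0$, then a large integer $R$, and then let $L\to\infty$. Constants $C$ depend only on $\eps$, while $O(\cdot)$ and $o(\cdot)$ may also depend on $R$. From here on $\delta=1-|\lambda|$.

Divide $[0,\pi]$ into $N=\lceil d/\eps\rceil$ equal arcs. The \emph{zone} of an arc consists of the $\lambda$ with argument in its middle $1-\eps$ fraction and with $L^\eps\le n\delta\le L^{1-\eps}$. Thus $\delta\le\bar\delta=L^{-\eps}/d$. Fix a finite union $\Omega$ of closed boxes in $(-1,1)^r$ that misses the diagonal and has $\int_\Omega\sqrt{\det J}\ge(1-\eps)\kappa_r$. A \emph{configuration} $\theta$ consists of $m$ poles and $l$ zeros in distinct zones, their conjugates, and a point of $\Omega$. Its cepstrum is $c_\theta$ and its density is $P_\theta$.

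For $t\in\mathbb R^d$, define $\theta+t$ as follows. The $j$th root in the upper half plane moves by $\eta_j=\sqrt{\delta_j/n}\,(t_{2j-1}+it_{2j})$, and its conjugate follows. The real roots move by $(nJ)^{-1/2}$ times the last $r$ coordinates. Order the upper roots by argument and group them into blocks of $R$. Let $F$ be the subspace on which $\sum\pm\eta_j=0$ over each complete block, the sign being given by the kind of root. Its codimension is at most $d/R$. Call $t\in F$ \emph{admissible} if its first $d-r$ coordinates are bounded by $R^2$ and the others by $R'=R^2\sqrt d$.

\begin{lemma}\label{lm:local}
Let $\bC=(c_{\theta+t}-c_\theta)(\bS)$, let $\G(t)=\sum_at_a\G_a$ be its linear part in $t$, and let $\Gamma_{ab}=\tr\G_a^T\G_b$. Uniformly over configurations and admissible $t$,
\[
\|\Gamma-\I\|_\op=o(1),\qquad\|\bC\|_\op+\|\G(t)\|_\op=o(1),\qquad\|e^{\pm\bC}-\I\mp\G(t)\|_F^2=o(d).
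\]
\end{lemma}

\begin{proof}
Absorbing signs, $\G(t)=g(\bS)$ with $g=\sum_j\eta_jk_{\lambda_j}$, where the sum is over all $d$ roots. For any $t\in\mathbb R^d$,
\[
n\|g\|_2^2=n\sum_{i,j}\frac{\eta_i\bar\eta_j}{1-\lambda_i\bar\lambda_j},\qquad
0\le n\|g\|_2^2-t^T\Gamma t\le\sum_{i,j}\frac{\eta_i\bar\eta_j}{(1-\lambda_i\bar\lambda_j)^2}.
\]
In the first sum, the diagonal terms and the terms with two real roots give $(1+o(1))|t|^2$. The terms with one real root give $O(\sqrt{d\bar\delta})|t|^2$. In the remaining terms, move the roots radially to the circle, where they are $1/(Cd)$ apart. This changes the sum by $O(d^2\bar\delta^2)|t|^2$. Montgomery and Vaughan~\cite{mv} show that points $\zeta_i$ of the circle with angular separation $h$ satisfy
\[
\Big|\sum_{i\ne j}\frac{\eta_i\bar\eta_j}{1-\zeta_i\bar\zeta_j}\Big|\le\frac\pi h\sum_i|\eta_i|^2 .
\]
So the remaining terms give $O(d\bar\delta)|t|^2$. Taking absolute values termwise, the second sum is $O(L^{-\eps})|t|^2$. This proves the first claim.

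Now let $t$ be admissible and $|z|=1$. In $g(z)$, the upper root nearest to $\bar z$ contributes $O(L^{-\eps/2})$. Over the other upper roots, taken in order, $k_{\lambda_j}(z)$ has maximum and total variation $O(d)$. Since $t\in F$, the partial sums of the $\eta_j$ are $O(\sqrt{\bar\delta/n})$. Summation by parts bounds the contribution of these roots by $O(d\sqrt{\bar\delta/n})=o(1)$. The lower roots are treated alike, and the real roots give $O(\sqrt{d/n})$. Thus $\|g\|_\infty=o(1)$.

By~\eqref{eq:taylor}, the remainder $c_{\theta+t}-c_\theta-g$ is at most a constant times
\[
\frac dn+\sum_{\lambda_j\notin\mathbb R}\frac{\delta_j}{n|1-\lambda_jz|^2}.
\]
This function has maximum $o(1)$ and mean $O(d/n)$. Hence $\|\bC-\G(t)\|_\op=o(1)$ and $\|\bC-\G(t)\|_F^2=o(d)$. Since $\|\G(t)\|_F^2=O(d)$, the exponential series gives the last claim.
\end{proof}

For two configurations, put
\[
\cB=-\ln\int\sqrt{P_\theta P_{\theta'}}\,d\x,\qquad
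\Delta=\sum_{z^n=1}\min\big\{1,|\re(c_\theta-c_{\theta'})(z)|^2\big\}.
\]
Note that $\sqrt\Delta$ satisfies the triangle inequality. For an upper root $\lambda$ of $\theta$, let $\varrho(\lambda)=\min\{1,|\lambda-\lambda'|/\delta\}$ if $\theta'$ has a root $\lambda'$ of the same kind in the same zone. Otherwise let $\varrho(\lambda)=1$.

\begin{lemma}\label{lm:sep}
Let $s_1,\ldots,s_n$ be the singular values of $e^{(c_\theta-c_{\theta'})(\bS)}$. Then
\[
\frac1C\sum_\lambda n\delta\,\varrho(\lambda)^2-o(d)\ \le\ \Delta\ \le\ \sum_i\min\{1,\ln^2s_i\}+4d\ \le\ 5\cB+4d .
\]
\end{lemma}

\begin{proof}
The matrix is a product of $2d$ factors $(\I-\lambda\bS)^{\pm1}$. Replacing $\bS$ by the cyclic shift changes each factor by rank at most one. It produces a circulant whose singular values are $|e^{c_\theta-c_{\theta'}}|$ at the $n$th roots of unity. By interlacing, the two counting functions of singular values differ by at most $2d$. The function $\min\{1,\ln^2s\}$ has total variation $2$, which gives the middle inequality. The last follows from $\cB=\frac12\sum_i\ln\cosh\ln s_i$.

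For the first, fix $\lambda$. Up to sign, the roots in its zone contribute
\[
h(\omega)=\ln|e^{i\omega}-\lambda|-\sigma\ln|e^{i\omega}-\lambda'|
\]
to $\re(c_\theta-c_{\theta'})(e^{-i\omega})$. Here $\sigma$ is $1$, $-1$ or $0$ according as $\theta'$ has a root of the same kind, of the other kind, or none in that zone. Let $k=\lceil1/\eps\rceil$. Let $\nabla^k$ be the $k$th difference whose step is the multiple of $2\pi/n$ nearest to $\delta$. We claim that
\begin{equation}\label{eq:diff}
\sum_\omega\min\{1,|\nabla^kh(\omega)|^2\}\ge n\delta\varrho^2/C,
\end{equation}
where $\omega$ runs over the multiples of $2\pi/n$ in $[\arg\lambda,\arg\lambda+\delta]$.

Suppose instead that the ratio of the left side to $n\delta\varrho^2$ tends to zero along a sequence with $\delta\to0$ and $n\delta\to\infty$. Rotate so that $\lambda=1-\delta$, and write $\omega=\delta x$ and $\lambda'=\lambda+\delta w$. Then $\re w\le1$. Along a subsequence, and after subtracting constants, $h/\varrho$ converges to a positive multiple of one of
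\[
\re\frac{e^{i\psi}}{1+ix},\qquad\ln|1+ix|,\qquad\ln|1+ix|-\sigma\ln|1+ix-w|\quad\text{with }(\sigma,w)\ne(1,0).
\]
The first case arises when $\sigma=1$ and $w\to0$, and the second when $\sigma=0$ or $w\to\infty$. The convergence is locally uniform away from at most one point. The derivative of each limit is a nonzero rational function vanishing at infinity. Its $k$th difference with unit step is nonzero, since a rightmost pole survives. Hence $|\nabla^kh|/\varrho$ stays bounded below on some subinterval of $0\le x\le1$. This contradiction proves~\eqref{eq:diff}.

Within $(2k+1)\delta$ of $\arg\lambda$, the contribution of all other roots has $k$th derivative at most $C\sum_{i\ge1}(d/i)^k$. Its $k$th difference is therefore at most $C(d\bar\delta)^k\le C/L$. So the terms of $\Delta$ in this window sum to at least $n\delta\varrho^2/C-o(1)$. The windows of different roots are disjoint.
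\end{proof}

\begin{theorem}\label{thm:arma}
With $\Phi$ as in~\eqref{eq:phi}, $\ \ln\atn(\mathcal A^n_{p,q})=\Phi+o(d)$ as $n/d\to\infty$, uniformly over all $p,q$ with $d=p+q\ge1$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lm:upper}, only the lower bound remains. Let $\hat P=\sup_{P\in\mathcal A^n_{p,q}}P$. For any prior $\pi$ on configurations and $\X\sim P_\theta$, Jensen's inequality gives
\begin{equation}\label{eq:split}
\ln\atn\ge I(\theta;\X)+\EE\ln\frac{\hat P(\X)}{P_\theta(\X)} .
\end{equation}

\paragraph{The prior}
In the metric $n|d\lambda|^2/\delta$, a zone has area at least $(1-4\eps)\pi n(\ln L)/N$. Pack it with axis-parallel squares of side $R$ in this metric. Pack $\Omega$ with cubes of side $R'$ in the metric $nJ$, aligned with the coordinates $t$. In both cases the metric is frozen at the center, and we require the $(1+\eps)$-dilates to be disjoint. The metrics are asymptotically constant on these scales, so all but a fraction $C_0\eps$ of the volume can be filled.

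A \emph{label} $\ell$ chooses distinct zones for the $m$ poles and the $l$ zeros, a square in each, and a cube. The zones can be chosen in at least $((1-\eps)N)^{m+l}/(m!\,l!)$ ways. So the number $\mathcal N$ of labels satisfies
\begin{equation}\label{eq:count}
\ln\mathcal N+\ln\big(R^{d-r}R'^{\,r}\big)\ge\Phi+\frac d2\ln2\pi-C_0\eps d .
\end{equation}
Let $\theta_\ell$ be the configuration formed by the centers. Choose $\ell$ uniformly. Then let $\theta=\theta_\ell+t$, with $t$ uniform on the section of $[-R/2,R/2]^{d-r}\times[-R'/2,R'/2]^r$ by $F$.

\paragraph{The labels are separated}
Let $\Delta(\ell,\theta')$ be the infimum of $\Delta(\theta,\theta')$ over the $\theta$ that can be drawn with label $\ell$. We show that for every configuration $\theta'$,
\begin{equation}\label{eq:sum}
\sum_\ell e^{-\Delta(\ell,\theta')/R}\le e^{3\eps d}.
\end{equation}
Write each term as the square of $e^{-\Delta/(2R)}$. We sum one factor over the cubes and the other over the squares.

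First fix the squares. The first two cepstral coefficients of the real roots form a bi-Lipschitz map on $\Omega$, and the later coefficients and their derivatives decay geometrically. By the discrete Parseval identity, moving only the real roots, by $\eta$, gives $\Delta\ge n|\eta|^2/C$. Moving only the other roots within the label gives $\Delta\le C_0R^2d$, by Lemmas~\ref{lm:local} and~\ref{lm:sep}. Since $R'=R^2\sqrt d$, labels whose cubes have distinct centers $a,a'$ are at $\sqrt\Delta$-distance at least $\sqrt n|a-a'|/C$ when $R$ is large. If $a^*$ is the center of the cube whose label is closest to $\theta'$, the triangle inequality gives $\Delta(\ell,\theta')\ge n|a-a^*|^2/C$. So the sum over cubes is at most
\[
1+C\sum_{i\ge1}i^2e^{-i^2R'^2/(CR)}\le1+\eps .
\]

By Lemma~\ref{lm:sep}, the other factor is at most $e^{o(d)}$ times the product of $\sup e^{-n\delta\varrho^2/(CR)}$ over the chosen squares. For a given zone and kind of root, let $\Sigma$ be the sum of this quantity over the squares of the zone. There are at most $L^2$ squares, so those on which $\varrho\ge1/4$ contribute at most $L^2e^{-L^\eps/(CR)}=o(1)$. Thus $\Sigma=o(1)$, except in the $m+l$ cases where $\theta'$ has a matching root $\lambda'$. In those cases, at most one dilated square contains $\lambda'$, and the other nearby squares contribute at most $C\sum_{i\ge1}i^2e^{-i^2R/C}$. So $\Sigma\le1+\eps$. A label selects $m+l$ of the $2N$ cases, so the sum of the products is at most
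\[
\eps^{m+l}\prod(1+\Sigma/\eps)\le(1+2\eps)^{m+l}e^{o(d)}.
\]
This proves~\eqref{eq:sum}.

\paragraph{The label is nearly determined}
Draw $\theta'$ from the posterior given $\X$. Apply~\eqref{eq:gibbs} to the prior, the posterior and the function $\theta'\mapsto\sqrt{P_{\theta'}(\X)/P_\theta(\X)}\,e^{\cB/2}$, and take expectations. The log likelihood ratio has mean zero by symmetry. Jensen's inequality in $\X$, Lemma~\ref{lm:sep} and~\eqref{eq:sum} then give
\[
\tfrac12\EE\cB\le I(\theta;\X)+\EE\ln\int e^{-\cB/2}\,d\pi(\theta')\le I(\theta;\X)-\ln\mathcal N+C_0d .
\]
By~\eqref{eq:split}, Lemma~\ref{lm:upper} and~\eqref{eq:count}, the right side is at most $C_0d\ln R$. Hence $\EE\Delta\le C_0d\ln R$. Now describe $\ell$ given $\theta'$ with probabilities proportional to the terms of~\eqref{eq:sum}. For large $R$ this gives
\begin{equation}\label{eq:label}
H(\ell\mid\X)\le H(\ell\mid\theta')\le\EE\Delta/R+3\eps d\le4\eps d .
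\end{equation}

\paragraph{Information within a label}
Given $\ell$, whiten $\X$ with the filter of $\theta_\ell$ to obtain $\Y=e^{-\bC}\Z$. By Lemma~\ref{lm:local}, the covariance of $\Y$ given $t$ has norm $1+o(1)$ and equals $\I-\G(t)-\G(t)^T+\M$, where $\|\M\|_F^2=o(d)$. Put $\hat t_a=-\Y^T\G_a\Y$. The $\G_a$ are strictly lower triangular. So, given $t$, the variable $\hat t_a$ has mean $(\Gamma t)_a-\tr\G_a\M$ and variance at most $1+o(1)$. Since $\sum_a(\tr\G_a\M)^2\le\|\Gamma\|_\op\|\M\|_F^2$, we get $\EE|\hat t-t|^2\le(1+o(1))d$.

Every central section of a unit cube has volume at least one~\cite{vaa}. Bounding the conditional entropy of $t$ by that of a Gaussian on $F$,
\begin{equation}\label{eq:within}
I(t;\X\mid\ell)\ge\ln\big(R^{d-r}R'^{\,r}\big)-\frac{d\ln R}R-\frac d2\ln2\pi e-o(d).
\end{equation}

\paragraph{The gain from maximizing}
Now apply Lemma~\ref{lm:local} at the true configuration $\theta$, with $\Z$ the whitened data. The variables $U_a=-\Z^T\G_a\Z$ are centered, with covariance $\Gamma$. For admissible $t$,
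\[
\ln\frac{P_{\theta+t}(\X)}{P_\theta(\X)}=\langle t,U\rangle+\Z^T\M_t\Z,\qquad
2\M_t=\I+\G(t)+\G(t)^T-e^{\bC^T}e^{\bC}.
\]
Here $\|\M_t\|_\op=o(1)$ and $\|\M_t\|_F^2=o(d)$, while $\tr\M_t=-\frac12\|e^{\bC}-\I\|_F^2=-\frac12|t|^2+o(d)$.

Round each $U_a$ to the nearest multiple of $1/R$ in $[-R,R]$, and let $t$ be the projection of the result on $F$. The projection acts block by block, so $t$ is admissible. It takes at most $(2R^2+1)^d$ values. By~\eqref{eq:quad}, the maximum of $|\Z^T\M_t\Z-\tr\M_t|$ over these values has mean $o(d)$. The $U_a$ have bounded fourth moments and $F$ has codimension at most $d/R$, so $\EE|U-t|^2\le C_0d/R$. Therefore
\begin{equation}\label{eq:gain}
\EE\ln\frac{\hat P(\X)}{P_\theta(\X)}\ge\frac12\EE|U|^2-\frac12\EE|U-t|^2-o(d)\ge\frac d2-\frac{C_0d}R-o(d).
\end{equation}

Finally, $I(\theta;\X)=\ln\mathcal N-H(\ell\mid\X)+I(t;\X\mid\ell)$. Substituting \eqref{eq:count}, \eqref{eq:label}, \eqref{eq:within} and~\eqref{eq:gain} in~\eqref{eq:split} gives $\ln\atn\ge\Phi-C_0\eps d$ once $R$, and then $L$, is large enough.
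\end{proof}

\section{Special cases}

\paragraph{Unknown amount of memory}
Mix the codes of Theorems~\ref{thm:worst} and~\ref{thm:avg} over all rational $E>0$, with fixed positive weights. The resulting sequence of densities attains both $\sqrt{En\ln n}$ and $\sqrt{En}$, up to a factor $1+o(1)$, on $\mathcal S_E^n$ for every fixed $E>0$. The encoder need not know $E$.

\paragraph{Growing memory}
The attenuation of $\mathcal R_E^n$ increases with $E$. By Theorem~\ref{thm:rest}, the worst case redundancy per sample of these sources, started from rest, tends to zero if and only if $E=o(n)$.

\paragraph{Growing order}
If $p$ and $q$ are even, $d\to\infty$ and $d=o(n)$, Stirling's formula turns Theorem~\ref{thm:arma} into
\[
\ln\atn(\mathcal A^n_{p,q})=\frac p2\ln\frac{en}p+\frac q2\ln\frac{en}q+\frac d2\ln\ln\frac nd+o(d),
\]
where a term with $p=0$ or $q=0$ is omitted. In a long autoregression, each parameter thus contributes a factor $(1+o(1))\sqrt{(en/p)\ln(n/p)}$.

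\paragraph{Low orders}
For fixed $p$ and $q$ the error in Theorem~\ref{thm:arma} is $o(1)$. For example,
\[
\atn(\mathcal A^n_{1,0})\sim\sqrt{\frac{\pi n}2},\qquad
\atn(\mathcal A^n_{1,1})\sim\frac{4G}\pi\,n,\qquad
\atn(\mathcal A^n_{2,0})\sim\frac{n\ln n}2 .
\]

\end{document}
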